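# Existence and relaxation time of the causal diffusion of a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acyclic drift is determined by its graph and its stationary density, and hence so is the time the system needs to reach equilibrium. We ask how to read this time from the density. We prove that relative entropy decays at least as fast as the tail of a last-passage time on the causal graph. The node weights are exponential, and their rates are given by log-Sobolev constants of *univariate* conditional laws of the steady state. No bound on the interactions and no multivariate functional inequality is needed, so convergence can be exponential when the Langevin diffusion has no spectral gap. The bound is asymptotically attained, constant included, on both deep and wide graphs. We also show that every regular density with square-integrable score is the steady state of exactly one diffusion per causal order. The exponent two is optimal: there is a smooth planar density with score in $L^q$ for all $q<2$ that is the steady state of no acyclic diffusion.

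**Keywords:** stationary diffusion, causal dynamical system, irreversibility, Fisher information, last-passage percolation.

## 1. Introduction

Let $x(t)\in\mathbb R^d$ evolve according to

$$
dx(t)=b(x(t))\,dt+\sqrt2\,dw(t), \tag{1}
$$

where $w$ is a standard Brownian motion, and where $b_i$ depends only on $x_i$ and on the parents of $i$ in a directed acyclic graph (DAG). Schwank and Drton (2026a) proved that such a drift, if integrable, can be recovered from the graph and the stationary density $p$. For the complete DAG, they also gave a formula that turns any sufficiently smooth $p$ into a drift solving the stationary Fokker–Planck equation. We call this the *causal drift* of $p$.

Recovery presupposes that the observed system has had time to equilibrate. Since $p$ determines the mechanism, it also determines how much time this takes. This leads to our question: *does the causal drift actually bring the system to $p$, and which features of $p$ decide how long it takes?*

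For the Langevin drift $\nabla\log p$ the answer is classical. The process never explodes, and its speed is given by the Poincaré or log-Sobolev constant of $p$. These constants describe the $d$-dimensional geometry of $p$ and are often hard to bound. For causal drifts, both parts of the answer change.

Our first contribution concerns existence. The causal drift can explode, and some smooth positive densities are the steady state of no acyclic diffusion. Finite Fisher information rules this out, even though it does not make the drift integrable. No lower moment of the score suffices (Theorem 3.3).

Our second and main contribution concerns speed. Give each node an independent exponential weight whose rate is determined by univariate conditional laws of $p$, and let $T$ be the weight of the heaviest directed path. For every initial law $\mu$, the law $\mu P_t$ of $x(t)$ satisfies

$$
\mathrm{KL}(\mu P_t\mid p)\le \mathrm P(T>t)\,\mathrm{KL}(\mu\mid p)
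$$

(Theorem 4.1). An acyclic system can therefore be slow for only two reasons: a univariate conditional law is slow, or the graph has long or numerous paths. Theorem 4.2 shows that both the length and the number of paths matter exactly as predicted. Theorem 4.3 bounds the speed from the other side by conditional Fisher information.

**Notation.** Smooth means $C^\infty$. We write $p_A$ for the marginal density of $x_A$, and $x_{<k}=x_{1:k-1}$. The conditional density and distribution function of $x_k$ given $x_{<k}$ are $f_k$ and $F_k$, and $p_{<1}=1$. Unless they carry a subscript, $\nabla$ and $\Delta$ act on all variables. The generator of (1) is $L=\Delta+b\cdot\nabla$ and its semigroup is $P_t$. We write $\|P_t\|$ for the operator norm on the mean-zero functions in $L^2(p)$. The Fisher information and its conditional versions are

$$
I(p)=\int|\nabla\log p|^2\,dp,\qquad J_k=\int|\nabla\log f_k|^2\,dp .
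$$

## 2. Related literature

The closest work is Schwank and Drton (2026a). Their Section 5.4 verifies the Fokker–Planck equation for the causal drift and illustrates faster convergence in a Gaussian simulation. It does not address explosion of this drift or give a rate. Existence and uniqueness among linear drifts are due to Dettling et al. (2023), and Schwank and Drton (2026b) extend uniqueness to graphs without 2-cycles under convexity assumptions. A solution of the Fokker–Planck equation need not be invariant in general (Bogachev et al., 2015). The usual sufficient conditions restrict the growth or integrability of the drift (Lee and Trutnau, 2021).

Irreversible drifts do not reduce the spectral gap (Hwang et al., 2005). For Gaussian targets, Lelièvre et al. (2013) found the optimal linear drift. On the torus, Christie et al. (2023) obtain fast convergence by adding a time-dependent mixing flow of large amplitude. Eberle and Lörler (2026) characterize irreversible relaxation times by singular value gaps and bound these through a two-component decomposition. Our setting differs in that the drift has no free parameter, since it is forced by $p$ and the graph. We are not aware of an earlier rate for it in terms of univariate conditional laws.

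Several ingredients are borrowed. Decomposing entropy along a filtration is the martingale method of Lu and Yau (1993), and splitting its dissipation among subsystems is common in stochastic thermodynamics (Horowitz and Esposito, 2014). Polyanskiy and Wu (2017) bound information contraction in Bayesian networks by site percolation, which is similar in spirit to Theorem 4.1. The operator $\mathcal A_k$ below is a version of the duality of Siegmund (1976). The counterexample uses perturbed test functions as in Evans (1989), and Theorem 4.3 uses the logarithmic transform of Donsker and Varadhan (1975).

## 3. Existence of the causal diffusion

### 3.1. Steady states and the causal drift

A drift is *structured according to* a DAG $\mathcal D$ if each $b_i$ depends only on $x_i$ and on the coordinates $x_{\mathrm{pa}(i)}$ of its proper parents. It is *acyclic* if this holds for some DAG, and *triangular* if each $b_k$ depends only on $x_{1:k}$. Every acyclic drift is triangular after relabeling.

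**Definition 3.1.** A density $p$ is a *steady state* of a locally bounded Borel drift $b$ if (1) has a weak solution, defined for all $t\ge0$, with $x(t)\sim p$ for every $t$. A density is *regular* if all $p_{1:k}$ and $F_k$ are smooth and positive.

The causal drift of a regular density is defined recursively by

$$
b_k=\frac{\Delta F_k+(2\nabla_{<k}\log p_{<k}-b_{<k})\cdot\nabla_{<k}F_k}{f_k}. \tag{2}
$$

This is the formula of Schwank and Drton (2026a, Section 5.4), with the sign of $b_{<k}$ that is used in their proof. The drift is smooth and triangular, and it solves the Fokker–Planck equation

$$
\Delta p=\nabla\cdot(bp). \tag{3}
$$

**Example 3.2 (running example).** Let $p$ be the density of $(\xi_1,\,m(\xi_1)+\xi_2)$, where $m$ is smooth and $\xi_1,\xi_2$ are independent standard Gaussians. Then

$$
b_1=-x_1,\qquad b_2=-\big(1+m'(x_1)^2\big)\big(x_2-m(x_1)\big)-m''(x_1)+x_1m'(x_1),
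$$

and $I(p)=2+\mathrm E\,m'(\xi_1)^2$. For $m'(x)=\sin(e^{x^2})$, the Fisher information is finite but $b_2\notin L^1(p)$.

### 3.2. Finite Fisher information

As the example shows, (2) involves second derivatives that $I(p)$ does not control. They cancel when time is reversed. The reversed drift is $\hat b=2\nabla\log p-b$, and its generator $\hat L=\Delta+\hat b\cdot\nabla$ satisfies

$$
\hat LF_k=2\,\nabla\log(p/p_{<k})\cdot\nabla F_k . \tag{4}
$$

Only first derivatives remain on the right. Together with Hardy's inequality, this makes $-\sum_k\log\big(F_k(1-F_k)\big)$ a Lyapunov function in an integrated sense.

**Theorem 3.3.**

1. *A positive density is a steady state of at most one locally bounded triangular drift, up to null sets. If the density is regular, the only candidate is its causal drift.*
2. *If $p$ is regular and $I(p)<\infty$, then the diffusion with drift (2) does not explode from any starting point, and $p$ is its steady state.*
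3. *There is a regular density $p$ on $\mathbb R^2$, with $\int|\nabla\log p|^q\,dp<\infty$ for all $0<q<2$, that is not a steady state of any locally bounded acyclic drift.*

For constant diffusivity and locally bounded drifts, part 1 shows that the integrability assumption in the identifiability theorem of Schwank and Drton (2026a) can be replaced by non-explosion itself.

## 4. Relaxation

### 4.1. Idea and setup

Let $\Phi(u)=u\log u$ or $\Phi(u)=(u-1)^2$, and put $D(\mu\mid p)=\int\Phi(d\mu/dp)\,dp$. This is the Kullback–Leibler or the $\chi^2$ divergence. We say that a law $\nu$ on $\mathbb R$ *has constant* $\rho>0$ if

$$
\int\Phi(h)\,d\nu-\Phi\Big(\int h\,d\nu\Big)\le\frac1{2\rho}\int\Phi''(h)\,(h')^2\,d\nu \tag{5}
$$

for all smooth $h$ that are bounded above and away from zero. This is the log-Sobolev or the Poincaré inequality. In both cases, a density $e^{-U}$ with $U''\ge\rho$ has constant $\rho$ by the Bakry–Émery criterion (Bakry et al., 2014).

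In Example 3.2, let $H_1(t)$ and $H_{12}(t)$ be the divergences from equilibrium of $x_1(t)$ and of the pair. The first coordinate evolves on its own, so $H_1'\le-2H_1$. The dissipation in the direction $x_2$ controls the conditional divergence, so $H_{12}'\le-2(H_{12}-H_1)$. Hence

$$
H_{12}(t)\le(1+2t)e^{-2t}H_{12}(0)
$$

with no dependence on $m$. The second inequality also holds for the Langevin diffusion, but the first uses acyclicity.

### 4.2. General DAGs

A set $A$ of nodes is *ancestral* if it contains the parents of all its elements. A node $i\in A$ is a *sink of $A$* if it has no proper child in $A$. Paths do not use self-loops and may consist of a single node.

**Theorem 4.1.** *Let $b$ be smooth and structured according to $\mathcal D$, with steady state $p$. Assume that for every ancestral set $A$ and every sink $i$ of $A$, the conditional law of $x_i$ given $x_{A\setminus i}$ under $p$ almost surely has constant $\rho_i$. Let $e_i$ be independent exponential variables with rates $2\rho_i$, and let*

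$$
T=\max_{\gamma\text{ directed path in }\mathcal D}\ \sum_{i\in\gamma}e_i .
$$

*Then, for all $t\ge0$ and all $\mu$ with $D(\mu\mid p)<\infty$,*

$$
D(\mu P_t\mid p)\le \mathrm P(T>t)\,D(\mu\mid p). \tag{6}
$$

*For the $\chi^2$ divergence, suppose instead that each conditional inequality holds with probability at least $1-\delta$, and that $d\mu/dp\le M$. Then (6) holds with $d\,\delta M^2$ added on the right.*

If all $\rho_i\ge\rho$ and $\mathcal D$ has $N$ maximal paths of at most $\ell$ nodes, a Chernoff bound gives $\mathrm P(T>t)\le N2^\ell e^{-\rho t}$. The relaxation time is then $O((\ell+\log N)/\rho)$. For the complete DAG, the assumption involves only $f_1,\dots,f_d$, and $T=e_1+\dots+e_d$.

### 4.3. Sharpness

Let $\kappa(t)=\sup_\mu \mathrm{KL}(\mu P_t\mid p)/\mathrm{KL}(\mu\mid p)$. We consider two families of graphs.

* The *deep* family consists of the complete DAGs on $d\to\infty$ nodes. Put $t_*=d/2$.
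* The *wide* family has a root followed by $\ell$ layers of $n\to\infty$ nodes, with $\ell$ fixed. The root points to the first layer, and consecutive layers are completely connected. Put $t_*=(\ell/2)\log n$.

If all $\rho_i$ have a common value tending to one, then $T/t_*\to1$ in probability in both cases. Theorem 4.1 thus gives $\kappa((1+\varepsilon)t_*)\to0$.

**Theorem 4.2.** *For each family and each $\varepsilon\in(0,1)$, there are systems that satisfy the log-Sobolev assumption of Theorem 4.1 with a common constant tending to one, and for which $\kappa((1-\varepsilon)t_*)\to1$.*

In the wide family, every individual path has bounded expected weight. The maximum over random path weights is therefore needed in (6).

### 4.4. A speed limit

**Theorem 4.3.** *If $p$ is regular and $I(p)<\infty$, its causal diffusion satisfies*

$$
\|P_t\|\ge \exp\big(-t\min_kJ_k\big)\qquad\text{for all }t\ge0 .
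$$

Let $\rho_k$ be a Poincaré constant of $f_k$ in the sense of (5), valid for almost all $x_{<k}$. Theorem 4.1 gives $\|P_t\|^2\le\mathrm P(T>t)$. Since $\sum_kJ_k=I(p)$ (Appendix A), the asymptotic rate is enclosed by

$$
\min_k\rho_k\ \le\ -\lim_{t\to\infty}\tfrac1t\log\|P_t\|\ \le\ \min_kJ_k\ \le\ I(p)/d .
$$

For Gaussian $p$, the drift matrix is triangular with diagonal $(-J_k)_k$, so the rate equals $\min_kJ_k$. In that case $I(p)/d$ is the optimal rate of Lelièvre et al. (2013).

## 5. Examples and extensions

### 5.1. Additive noise models

**Corollary 5.1.** *Let $p$ be the law of $x_k=m_k(x_{<k})+\xi_k$, $k\le d$, with independent standard Gaussian $\xi_k$ and smooth $m_k$ such that $\nabla m_k\in L^2(p)$. Its causal diffusion does not explode, and for both divergences*

$$
D(\mu P_t\mid p)\le e^{-2t}\sum_{j=0}^{d-1}\frac{(2t)^j}{j!}\;D(\mu\mid p).
$$

Indeed, $I(p)=\sum_k(1+\mathrm E|\nabla m_k|^2)$ is finite and $\rho_k=1$. All these densities, however curved or multimodal, are thus reached on the time scale $d/2+O(\sqrt d)$. In contrast, the Langevin diffusion has no spectral gap already for $d=2$ and $m_2(x_1)=x_1^3$, because a Poincaré inequality would force $x_2$ to have exponential tails.

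### 5.2. Log-concave densities

Conditional variances of a log-concave density can be unbounded. The last part of Theorem 4.1 still gives a bound that depends on the covariance matrix alone.

**Corollary 5.2.** *Let $p$ be regular and log-concave with $I(p)<\infty$. Let $\sigma_k^2$ be the residual variance of the linear regression of $x_k$ on $x_{<k}$. If $d\mu/dp\le M$ and $\varepsilon\in(0,\frac12)$, the causal diffusion satisfies $\chi^2(\mu P_t\mid p)\le\varepsilon$ for*

$$
t\ge C\,(\sigma_1^2+\dots+\sigma_d^2)\log^3(dM/\varepsilon),
$$

*where $C$ is a universal constant.*

The Langevin relaxation time is at least the largest eigenvalue of the covariance matrix, which can exceed $\sum_k\sigma_k^2$ by an arbitrary factor.

## 6. Discussion and limitations

The time an acyclic system needs to equilibrate can be bounded from its steady state and its graph, without recovering the drift. This bound can be compared with the age of the observed system as a consistency check on the equilibrium assumption.

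We have treated constant isotropic noise and, except for uniqueness and non-existence, smooth drifts. The bound (6) is not sharp on every graph. Without edges, for example, tensorization gives a better one. Finite Fisher information is optimal among power moments of the score, but we do not claim that it is necessary. Finally, our rates concern continuous time. The causal drift can be large, so they do not by themselves give the cost of a sampling algorithm.

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Bogachev, V. I., Krylov, N. V., Röckner, M. and Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations.* AMS.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

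Christie, A., Feng, Y., Iyer, G. and Novikov, A. (2023). Speeding up Langevin dynamics by mixing. arXiv:2303.18168.

Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44.

Donsker, M. D. and Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72.

Eberle, A. and Lörler, F. (2026). Relaxation times of non-reversible Markov processes. arXiv:2607.10801.

Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111.

Horowitz, J. M. and Esposito, M. (2014). Thermodynamics with continuous information flow. *Phys. Rev. X* 4.

Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (2005). Accelerating diffusions. *Ann. Appl. Probab.* 15.

Lee, H. and Trutnau, G. (2021). Existence, uniqueness and ergodic properties for time-homogeneous Itô-SDEs with locally integrable drifts and Sobolev diffusion coefficients. *Tohoku Math. J.* 73.

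Lelièvre, T., Nier, F. and Pavliotis, G. A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152.

Lu, S. L. and Yau, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156.

O'Connell, N. and Yor, M. (2001). Brownian analogues of Burke's theorem. *Stochastic Process. Appl.* 96.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration.* Springer.

Schwank, R. and Drton, M. (2026a). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Schwank, R. and Drton, M. (2026b). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4.

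## Appendix A. Proofs for the existence section

We use the three lemmas of Appendix C. For regular $p$ with causal drift $b$, define an operator on functions of $x_{1:k}$ by

$$
\mathcal A_kG=\Delta G+(2\nabla_{<k}\log p_{<k}-b_{<k})\cdot\nabla_{<k}G-b_k\partial_kG .
$$

Formula (2) says that $\mathcal A_kF_k=0$. On functions of $x_{1:k}$ we have

$$
\hat L=\mathcal A_k+2\nabla\log(p/p_{<k})\cdot\nabla, \tag{7}
$$

which proves (4). If $(b_{<k},p_{<k})$ solves (3), the product rule gives

$$
p_{<k}\,\mathcal A_kG=\Delta(p_{<k}G)-\nabla_{<k}\cdot(b_{<k}p_{<k}G)-b_kp_{<k}\partial_kG . \tag{8}
$$

For $G=F_k$ this becomes

$$
b_k\,p_{1:k}=\Delta(p_{<k}F_k)-\nabla_{<k}\cdot(b_{<k}p_{<k}F_k). \tag{9}
$$

Applying $\partial_k$ shows that $(b_{1:k},p_{1:k})$ solves (3). By induction, (3), (8) and (9) hold for all $k$. This is the argument of Schwank and Drton (2026a).

### Proof of Theorem 3.3, part 1

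Let $b$ be any locally bounded triangular drift with steady state $p$. For the function $u$ of Lemma C.3, Lemma C.2 gives $\int Lu\,dp=0$. By Lemma C.3 with $\nu=p_{1:k}$, this is (9) in the sense of distributions. Since $p_{1:k}>0$, it determines $b_k$ almost everywhere from $p$ and $b_{<k}$. Induction over $k$ gives uniqueness. For regular $p$, the causal drift satisfies the same recursion. ∎

### Proof of Theorem 3.3, part 2

Put $s_k=\nabla\log f_k$. Finite Fisher information implies $\nabla p\in L^1(\mathbb R^d)$. Fubini's theorem for weak derivatives then gives $\nabla\log p_{1:k}=\mathrm E[\nabla\log p\mid x_{1:k}]$, as vectors in $\mathbb R^d$. The $s_k$ are therefore martingale differences in $L^2(p)$, and

$$
\sum_kJ_k=I(p),\qquad \nabla\log(p/p_{<k})=\sum_{j\ge k}s_j\in L^2(p).
$$

Both $f_k$ and $\nabla f_k=s_kf_k$ are integrable over $K\times\mathbb R$ for compact $K\subset\mathbb R^{k-1}$. Hence, almost everywhere,

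$$
\nabla F_k=\int_{-\infty}^{x_k}(s_kf_k)(x_{<k},z)\,dz,\qquad \nabla(1-F_k)=\int_{x_k}^{\infty}(s_kf_k)(x_{<k},z)\,dz .
$$

Fix $x_{<k}$ and use $v=F_k\in(0,1)$ as the variable. Then $\nabla\log F_k$ is the average of $s_k$ over $(0,v)$, and $\nabla\log(1-F_k)$ is its average over $(v,1)$. Hardy's inequality $\int_0^1|v^{-1}\int_0^vs|^2\,dv\le4\int_0^1|s|^2$, integrated over $x_{<k}$, yields

$$
\int|\nabla\log G|^2\,dp\le4J_k\qquad\text{for }G\in\{F_k,\,1-F_k\}.
$$

For both choices of $G$, (4) now gives

$$
\hat L\log G=2\nabla\log(p/p_{<k})\cdot\nabla\log G-|\nabla\log G|^2\in L^1(p).
$$

Thus $V=-\sum_k\log\big(F_k(1-F_k)\big)\ge0$ satisfies $\hat LV\in L^1(p)$ and $\int V\,dp=2d$. Its sublevel sets are compact, because the Rosenblatt map $(F_1,\dots,F_d)$ is a diffeomorphism from $\mathbb R^d$ onto $(0,1)^d$.

Start the diffusion $\hat x$ with drift $\hat b$ from $p$, and let $\tau_n=\inf\{t:V(\hat x(t))\ge n\}$. Lemma C.1 gives $\int\hat P_s\varphi\,dp\le\int\varphi\,dp$ for $\varphi\ge0$. By Itô's formula,

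$$
n\,\mathrm P(\tau_n\le t)\le \mathrm E\,V(\hat x(t\wedge\tau_n))\le 2d+t\int|\hat LV|\,dp .
$$

Letting $n\to\infty$ shows that $\int\hat P_t1\,dp=1$. Lemma C.1 completes the proof. ∎

### Proof of Theorem 3.3, part 3

We write $(x,y)$ for the coordinates. The plan is to find a bounded $u$ with $\hat Lu\in L^1(p)$ and $\int\hat Lu\,dp\neq0$.

*Step 1: the density.* Let $\pi$ be a smooth positive density with $\pi(y)=e^{-|y|}$ for $|y|\ge2$. Choose $\theta,a\in C_0^\infty(-1,1)$ with $\theta\not\equiv0$ and $\sum_{n\in\mathbb Z}a(y+n)^2=1$. Put $a_n(y)=a(y+n)$ and $N_n=e^{n^2}$. For $n_0\ge5$, define

$$
\Psi(x,y)=-\pi(x)\theta(x)\,|y|e^{y/2}\sum_{n\ge n_0}a_n(y)\frac{\cos(N_nx)}{N_n^2},\qquad r=\partial_1\partial_2\Psi,
$$

$$
p(x,y)=\pi(x)\pi(y)+r(x,y)+r(y,x).
$$

The $n$th term of $r$ is supported in $R_n=(-1,1)\times(-n-1,-n+1)$ and is $O(1/N_n)$. Fix $n_0$ so large that $|r(x,y)|\le\pi(x)\pi(y)/4$. As $r$ integrates to zero in each variable, $p$ is a symmetric positive density with marginals $\pi$. It is regular, since

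$$
F(x,y):=F_2(x,y)=\int_{-\infty}^y\pi+\frac{(\partial_1\Psi)(x,y)+(\partial_2\Psi)(y,x)}{\pi(x)} .
$$

On $R_n$ we have $|\nabla r|=O(ne^{-n/2})$ and $p\asymp e^{-n}$. Also, $\pi'/\pi$ is bounded. Therefore

$$
\int|\nabla\log p|^q\,dp\le C+C\sum_nn^qe^{qn/2-n}<\infty\qquad(q<2).
$$

Suppose that $p$ is a steady state of a locally bounded acyclic drift. By symmetry we may take the drift to be triangular, and by part 1 it equals the causal drift $b$ almost everywhere. A process with marginals $p$ spends no time in a null set, so $p$ is a steady state of $b$. By Lemma C.1 it is also a steady state of $\hat b$.

*Step 2: a flux identity.* Let $g$ be smooth on $(0,1)$, with $g'(v)=1/(v\log^2v)$ for $v\le e^{-4}$ and $g'(v)=0$ for $v\ge e^{-3}$. Then $g$ is bounded. Since $\partial_yF=f_2$, equation (4) gives

$$
p\,\hat Lg(F)=\pi(x)\,\partial_y\big(g'(F)|\nabla F|^2\big). \tag{10}
$$

We have $g'(F)=0$ for $y\ge-3$, because $F(x,-3)=e^{-3}$.

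Call a function on $\{y\le-3\}$ *negligible* if it vanishes for $|x|\ge1$, and if it and its $y$-derivative are $O(e^{-c|y|})$ for every $c$, uniformly in $x$. Put $S=\sum_{n\ge n_0}a_n(y)\cos(N_nx)$. Each of

$$
F-e^y,\qquad \partial_yF-e^y,\qquad \partial_xF-\theta(x)|y|e^{y/2}S
$$

is negligible, because its $n$th term retains a factor $1/N_n$. So is $g'(F)-g'(e^y)$, because $F\asymp e^y$ and $|g''(v)|+|g'''(v)|\le Cv^{-3}$. On the support of $S$ we have $g'(e^y)\,y^2e^y=1$. Hence, for $y\le-3$,

$$
g'(F)|\nabla F|^2=\theta(x)^2S^2+g'(e^y)e^{2y}+\text{negligible}. \tag{11}
$$

*Step 3: removing the oscillations.* Expand

$$
S^2=\tfrac12\sum_{n\ge n_0}a_n^2+\sum_jc_j(y)\cos(\omega_jx).
$$

Each $n\ge n_0$ contributes three pairs $(c_j,\omega_j)$, namely $(a_n^2/2,\,2N_n)$ and $(a_na_{n+1},\,N_{n+1}\pm N_n)$. All three have $\omega_j\ge N_n$. For such a pair, define

$$
\chi_j=\theta(x)^2e^{-y}c_j'(y)\frac{\cos(\omega_jx)}{\omega_j^2},\qquad
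E_j=p\,\hat L\chi_j+\pi(x)\theta(x)^2c_j'(y)\cos(\omega_jx).
$$

Both functions are compactly supported in $R_n$. On $R_n$, formula (2) gives $\hat b_1=O(e^{Cn})$ and $\hat b_2=O(e^{Cn}N_{n+1})$, while $p=\pi(x)e^y+O(1/N_{n-1})$. The leading part of $p\,\partial_x^2\chi_j$ cancels the second term of $E_j$. Moreover, $\partial_x\chi_j=O(e^n/N_n)$, and $\chi_j$ and its first two $y$-derivatives are $O(e^n/N_n^2)$. It follows that

$$
|E_j|\le Ce^{Cn}\big(N_{n-1}^{-1}+N_{n+1}N_n^{-2}\big),
$$

so $\sum_j\|E_j\|_{L^1(\mathbb R^2)}<\infty$. Also $\int E_j=0$, by (3) and because $c_j$ has compact support.

The function $u=g(F)+\sum_j\chi_j$ is smooth and bounded. By (10),

$$
p\,\hat Lu=\pi(x)\,\partial_yQ+\sum_jE_j,\qquad Q=g'(F)|\nabla F|^2-\theta^2\sum_jc_j\cos(\omega_jx).
$$

Here $Q=0$ for $y\ge-3$. For $y\le-3$, (11) gives

$$
Q=\tfrac12\theta(x)^2\sum_{n\ge n_0}a_n(y)^2+g'(e^y)e^{2y}+\text{negligible},
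$$

and the sum equals one for $y\le-n_0$. Thus $\pi(x)\partial_yQ$ is integrable and $Q\to\theta(x)^2/2$ as $y\to-\infty$. We conclude that $\hat Lu\in L^1(p)$ and

$$
\int\hat Lu\,dp=-\tfrac12\int\theta^2\pi\,dx\ne0 .
$$

This contradicts Lemma C.2 applied to $\hat b$. ∎

## Appendix B. Proofs for the relaxation results

### Proof of Theorem 4.1

Assume first that $1/M\le d\mu/dp\le M$. If $A$ is ancestral, then $x_A$ solves an autonomous equation with smooth drift $b_A$ and steady state $p_A$. By Lemma C.2, $p_A$ solves the corresponding Fokker–Planck equation. It is therefore smooth and positive, by elliptic regularity and Harnack's inequality.

Let $h_t^A$ be the density of $x_A(t)$ relative to $p_A$. Lemma C.1, applied to this subsystem, shows that $h_t^A=\hat P_t^Ah_0^A$. It takes values in $[1/M,M]$ and is smooth for $t>0$. Put $H_A(t)=\int\Phi(h_t^A)\,dp_A$ and $H_\emptyset=0$.

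Fix $0<s<t$, and let $\hat x^A$ be the stationary reversed subsystem. For $0\le r\le t-s$, the process $h_{t-r}^A(\hat x^A(r))$ is a bounded martingale with quadratic variation $2\int|\nabla h_{t-r}^A|^2(\hat x^A(r))\,dr$. Applying Itô's formula to $\Phi$ and taking expectations gives

$$
H_A(s)-H_A(t)=\int_s^t\!\!\int\Phi''(h_r^A)\,|\nabla h_r^A|^2\,dp_A\,dr . \tag{12}
$$

If $i$ is a sink of $A$, then $A\setminus i$ is ancestral and $h_r^{A\setminus i}=\mathrm E_p[h_r^A\mid x_{A\setminus i}]$. Using (5) conditionally on $x_{A\setminus i}$ and integrating yields

$$
2\rho_i\big(H_A(r)-H_{A\setminus i}(r)\big)\le\int\Phi''(h_r^A)\,(\partial_ih_r^A)^2\,dp_A . \tag{13}
$$

Different sinks use different partial derivatives. Hence, for almost all $r$,

$$
H_A'\le\sum_{i\text{ sink of }A}2\rho_i\,(H_{A\setminus i}-H_A)=:(\mathcal QH)_A .
$$

The matrix $\mathcal Q$ generates a Markov chain $(A_r)$ on ancestral sets that deletes each current sink $i$ at rate $2\rho_i$. Start it from the full node set $[d]$. Node $i$ is deleted at time $T_i=e_i+\max_jT_j$, where $j$ ranges over its proper children and the empty maximum is zero. The chain therefore reaches $\emptyset$ at time $\max_iT_i=T$.

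Since $e^{(t-r)\mathcal Q}$ has nonnegative entries, $r\mapsto e^{(t-r)\mathcal Q}H(r)$ is nonincreasing in each component. By data processing, $H_A(s)\le D(\mu\mid p)$ for all $A$. Thus

$$
H_{[d]}(t)\le \mathrm E\,H_{A_{t-s}}(s)\le\mathrm P(T>t-s)\,D(\mu\mid p).
$$

Letting $s\to0$ gives (6).

For general $\mu$, truncate $d\mu/dp$ to $[1/n,n]$ and normalize. The resulting laws $\mu_n$ converge to $\mu$ in total variation, and $D(\mu_n\mid p)\to D(\mu\mid p)$ by dominated convergence. Then $\mu_nP_t\to\mu P_t$ in total variation, and (6) follows from lower semicontinuity of $D$.

For the last assertion, note that the $\chi^2$ argument needs no lower bound on $d\mu/dp$. On the exceptional event, the conditional variance of $h_r^A$ is at most $M^2$. So (13) holds with $2\rho_i\delta M^2$ added on the right. The functions $\tilde H_A=H_A-|A|\delta M^2$ then satisfy $\tilde H'\le\mathcal Q\tilde H$ and $\tilde H_\emptyset=0$, and the same comparison applies. ∎

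### Proof of Theorem 4.2

*The deep family.* Let $p$ be the law of a random walk with standard Gaussian increments $z_k=x_k-x_{k-1}$, where $x_0=0$. Then $\rho_k=1$, and (2) gives $b_k=z_1-2z_k$. Up to the boundary term $z_1$, this is a linear relative of the one-sided systems of O'Connell and Yor (2001).

Start from the translate of $p$ under which $z$ has mean $m(0)$, the indicator vector of $\{2,\dots,n+1\}$ with $n=\lceil d^{3/4}\rceil$. By linearity, the law at time $t$ is the translate with mean $m(t)$, where $m_1=0$ and $m_k'=2(m_{k-1}-m_k)$ for $k\ge2$. Its divergence is $|m(t)|^2/2$, and

$$
m_k(t)=\mathrm P(2\le k-\Pi\le n+1),\qquad \Pi\sim\mathrm{Poisson}(2t).
$$

Take $2t=(1-\varepsilon)d$ and $j=\lfloor2t\rfloor$. For large $d$ we have $j+n+1\le d$, and

$$
\sqrt n\,|m(t)|\ge\sum_{k=j+2}^{j+n+1}m_k(t)=\mathrm E\,(n-|\Pi-j|)^+\ge n-\sqrt d-1 .
$$

Since $|m(0)|=\sqrt n$, the ratio of divergences tends to one.

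*The wide family.* Fix $0<\alpha<\varepsilon/8$ and put $\eta=n^{-\alpha}$, $R=n^\alpha$ and $\delta=n^{-1/2+2\alpha}$. Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$. Write $x_0$ for the root and $m_j$ for the average of layer $j$. Set $b_i=-x_i+g_i$, where

* $g_0=0$ at the root,
* $g_i=\eta\,g(x_0-R)$ in the first layer,
* $g_i=\eta\,g(m_{j-1}/\delta)$ in layer $j\ge2$.

A stationary solution is defined recursively by

$$
x_i(t)=\int_{-\infty}^te^{s-t}g_i(x(s))\,ds+\sqrt2\int_{-\infty}^te^{s-t}\,dw_i(s). \tag{14}
$$

Let $p$ be its marginal density. The first integral, $\xi$, lies in $[0,\eta]$. If $i$ is a sink of an ancestral set $A$, the second integral is standard Gaussian and independent of $(\xi,x_{A\setminus i}(t))$. The conditional density $e^{-U}$ of $x_i$ given $x_{A\setminus i}$ therefore has

$$
U''=1-\mathrm{Var}(\xi\mid x_A)\ge1-\eta^2/4 .
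$$

So we may take $\rho_i=1-\eta^2/4\to1$.

Averaging (14) over a layer gives $m_j=y_j+\zeta_j$. Here $y_j\in[0,\eta]$ solves $y_j'=-y_j+g_i$, and $\sqrt n\,\zeta_j$ is a standard stationary Ornstein–Uhlenbeck process independent of the root. By Gaussian concentration, the absolute value of such a process exceeds $r$ during a unit time interval with probability at most $\exp(-(1+o(1))r^2/2)$ as $r\to\infty$.

Let $B=\{m_\ell\ge2\delta\}$. Suppose that $x_0\le R+1$ and all $|\zeta_j|\le\delta/2$ throughout $[-\ell\log n,0]$. By induction over $j$, for large $n$, we then have $y_j\le1/n$ and $m_j\le\delta$ on $[-(\ell-j)\log n,0]$. So $B$ fails at time zero. Since $\sqrt n\,\delta=R^2$, a union bound gives

$$
p(B)\le\exp\big(-(1+o(1))R^2/2\big). \tag{15}
$$

Let $\mu$ be $p$ conditioned on $x_0\ge R+3$, so that $\mathrm{KL}(\mu\mid p)=(1+o(1))R^2/2$. Put

$$
\tau=\log\frac{\eta}{6R\delta}=\big(\tfrac12-4\alpha\big)\log n-\log6 .
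$$

Condition the stationary solution on $x_0(0)\ge R+3$. With probability tending to one, $x_0\ge R+2$ on $[0,1/(2R)]$ and all $|\zeta_j|\le\delta$ on $[0,\ell\tau]$. We claim that on this event $y_j\ge3\delta$ on $[j,j\tau]$.

For $j=1$, this follows from $y_1(s)\ge\eta e^{-s}/(2R)$ for $s\ge1$. If the claim holds for $j-1$, then layer $j$ receives the full input $\eta$ on $[j-1,(j-1)\tau]$. So $y_j\ge\eta/2$ on $[j,(j-1)\tau]$, and $y_j\ge\eta e^{-\tau}/2\ge3\delta$ until time $j\tau$. This proves the claim, and hence $\mu P_{\ell\tau}(B)\to1$.

Data processing and (15) now give

$$
\mathrm{KL}(\mu P_{\ell\tau}\mid p)\ge\mu P_{\ell\tau}(B)\log\frac1{p(B)}-\log2\ge(1-o(1))R^2/2 .
$$

Thus $\kappa(\ell\tau)\to1$. Finally, $\kappa$ is nonincreasing and $\ell\tau\ge(1-\varepsilon)t_*$ for large $n$. ∎

### Proof of Theorem 4.3

Restricting $P_t$ to functions of $x_{1:k}$ gives the causal semigroup of $p_{1:k}$ and does not increase the norm. It therefore suffices to prove $\|P_t\|\ge e^{-J_dt}$.

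Suppose that this fails at some $t_0$. Choose $\lambda>J_d$ with $\|P_{t_0}\|<e^{-\lambda t_0}$. By the semigroup property and duality, $e^{\lambda t}\|\hat P_t\|$ decays exponentially.

Choose $0\le G_0\in C_0^\infty(\mathbb R^d)$, not identically zero and so small that $\mu=p+p_{<d}\,\partial_dG_0$ is a density. Write $\mu P_t=(1+h_t)p$, so that $h_t=\hat P_th_0$, and put

$$
G_t(x)=\int_{-\infty}^{x_d}(h_tf_d)(x_{<d},z)\,dz .
$$

Then $|G_t|\le\mathrm E_p[|h_t|\mid x_{<d}]$, so $G=\int_0^\infty e^{\lambda t}G_t\,dt$ converges in $L^2(p)$.

We first show that $G_t\ge0$. The law $\mu$ has marginal $p_{<d}$ and conditional distribution function $F_d+G_0\ge F_d$. We can thus couple $x'(0)\sim\mu$ and $x(0)\sim p$ with $x'_{<d}=x_{<d}$ and $x_d'\le x_d$. If both processes use the same Brownian motion, these relations persist by pathwise uniqueness. For $\psi\ge0$, the function $u$ of Lemma C.3 is nonincreasing in $x_d$. Hence

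$$
\int\psi\,p_{<d}\,G_t\,dx=\mathrm E\,u(x'(t))-\mathrm E\,u(x(t))\ge0 .
$$

Dynkin's formula for $u$, Lemma C.3 with $\nu=h_tp$, and (8) show that $\partial_tG_t=\mathcal A_dG_t$ weakly. Integrating against $e^{\lambda t}$ gives

$$
\mathcal A_dG=-\lambda G-G_0 .
$$

By elliptic regularity $G$ is smooth. It is nonnegative and not identically zero, and $\mathcal A_dG\le0$, so $G>0$ by the strong maximum principle. With $v=\log G$ and $s=\nabla\log f_d$, equation (7) yields

$$
\hat Lv\le-\lambda+2s\cdot\nabla v-|\nabla v|^2=|s|^2-\lambda-|\nabla v-s|^2 .
$$

Let $\hat x$ be the stationary diffusion with drift $\hat b$, and let $Z_t=\sqrt2\int_0^t(\nabla v-s)(\hat x)\cdot dw$. Itô's formula and the inequality $z\le e^z-1$ give

$$
v(\hat x(1))-v(\hat x(0))\le\Xi:=\int_0^1\big(|s(\hat x)|^2-\lambda\big)\,dt+\sqrt2\int_0^1s(\hat x)\cdot dw+e^{Z_1-\langle Z\rangle_1/2}-1 .
$$

Since $s\in L^2(p)$ and the exponential is a supermartingale, $\Xi$ is integrable with $\mathrm E\,\Xi\le J_d-\lambda<0$.

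Let $v_n$ be $v$ truncated to $[-n,n]$. The differences $v_n(\hat x(1))-v_n(\hat x(0))$ have mean zero by stationarity, and they are bounded above by $\Xi^+$. The reverse Fatou lemma gives $0\le\mathrm E[v(\hat x(1))-v(\hat x(0))]\le\mathrm E\,\Xi$, a contradiction. ∎

### Proof of Corollary 5.2

We use two facts about a log-concave real random variable with variance $v$. Its centered $L^q$ norms are at most $Cq\sqrt v$ for $q\ge1$ (Borell, 1974). Its law satisfies the Poincaré inequality (5) with $\rho=1/(12v)$ (Bobkov, 1999).

The regression residual $r_k$ is centered and log-concave, and

$$
v_k:=\mathrm{Var}(x_k\mid x_{<k})\le\mathrm E[r_k^2\mid x_{<k}].
$$

Hence $\|v_k\|_{L^q(p)}\le C_1q^2\sigma_k^2$. By Markov's inequality, $v_k\le eC_1q^2\sigma_k^2$ outside an event of probability at most $\delta=e^{-q}$. The conditional laws are log-concave, so the last part of Theorem 4.1 applies with $1/\rho_k=12eC_1q^2\sigma_k^2$.

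Choose $q=\log(2dM^2/\varepsilon)$, so that $d\,\delta M^2=\varepsilon/2$. For $T=\sum_ke_k$ we have

$$
\mathrm E\,e^{T/(2\mathrm ET)}=\prod_k\Big(1-\frac{\mathrm Ee_k}{2\,\mathrm ET}\Big)^{-1}\le2 .
$$

As $\chi^2(\mu\mid p)\le M$, it follows that $\chi^2(\mu P_t\mid p)\le2Me^{-t/(2\mathrm ET)}+\varepsilon/2$. This is at most $\varepsilon$ for $t\ge2\,\mathrm ET\log(4M/\varepsilon)$, and $\mathrm ET=6eC_1q^2\sum_k\sigma_k^2$. ∎

## Appendix C. Technical lemmas

The first two lemmas are standard. The third adapts the antiderivative test functions of Schwank and Drton (2026a, Section 4.2).

**Lemma C.1.** *Let $b$ and the density $p>0$ be smooth and satisfy (3). Let $P_t$ and $\hat P_t$ be the semigroups of the diffusions with drifts $b$ and $\hat b$, killed at explosion. Then*

$$
\int\psi\,P_t\varphi\,dp=\int\varphi\,\hat P_t\psi\,dp\qquad\text{for Borel }\varphi,\psi\ge0 .
$$

*For bounded $\varphi$, the functions $P_t\varphi$ and $\hat P_t\varphi$ are smooth solutions of their backward equations for $t>0$. If $\int P_t1\,dp=1$ for all $t$, or $\int\hat P_t1\,dp=1$ for all $t$, then neither diffusion explodes from any point, and $p$ is a steady state of both.*

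*Proof.* By (3), $L$ and $\hat L$ are formally adjoint in $L^2(p)$. Integration by parts shows that their Dirichlet semigroups on any ball are adjoint. As the radius grows, these semigroups increase to $P_t$ and $\hat P_t$. Monotone convergence gives the duality, and interior parabolic estimates give smoothness and the backward equations.

Taking $\varphi=\psi=1$ shows that $\int P_t1\,dp=\int\hat P_t1\,dp$. If this value is one, then $P_t1=\hat P_t1=1$ everywhere by continuity. Duality with $\psi=1$ or $\varphi=1$ then gives invariance of $p$. ∎

**Lemma C.2.** *Let $p$ be a steady state of $b$. If $u\in C^2(\mathbb R^d)$ is bounded and $Lu\in L^1(p)$, then $\int Lu\,dp=0$.*

*Proof.* On $[0,1]$, the local martingale $u(x(t))-u(x(0))-\int_0^tLu(x(s))\,ds$ is dominated by the integrable variable $2\|u\|_\infty+\int_0^1|Lu(x(s))|\,ds$. It therefore has mean zero at $t=1$. ∎

**Lemma C.3.** *Let $b$ be locally bounded and triangular, let $\psi\in C_0^\infty(\mathbb R^k)$, and put $u(x)=\int_{x_k}^\infty\psi(x_{<k},z)\,dz$. Then $u$ and $Lu$ are bounded. For $\nu\in L^1(\mathbb R^k)$ and $\bar\nu(x)=\int_{-\infty}^{x_k}\nu(x_{<k},z)\,dz$,*

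$$
\int u\,\nu=\int\psi\,\bar\nu,\qquad
\int(Lu)\,\nu=\int(\Delta\psi+b_{<k}\cdot\nabla_{<k}\psi)\,\bar\nu-\int b_k\psi\,\nu .
$$

*Proof.* Since $b_{<k}$ does not depend on $x_k$,

$$
Lu=\int_{x_k}^\infty(\Delta\psi+b_{<k}\cdot\nabla_{<k}\psi)(x_{<k},z)\,dz-b_k\psi .
$$

The integrand and $b_k\psi$ are bounded and compactly supported in $\mathbb R^k$. Both identities follow from Fubini's theorem. ∎
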